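# Sharp Limits on Inferring Clustering Dependence with Product Centered Dirichlet Process Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The product centered Dirichlet process of Dombowsky and Dunson describes the dependence between two clusterings by one parameter $\rho$, with $\rho=\infty$ representing independence. We study its posterior when the kernels are Gaussian with known covariances, the view-specific concentrations $\gamma_1,\gamma_2$ are fixed, and the data come from a finite mixture with $m_1,m_2\ge2$ components in the two views. If the true clusterings are independent and $\gamma_1+\gamma_2>(m_1-1)(m_2-1)$, then $\rho$ stays bounded a posteriori under every fixed hyperprior that allows dependence. The threshold is sharp: otherwise, adding an atom at infinity to a Gamma hyperprior detects independence consistently. Under a Gamma hyperprior alone, $\rho$ either tends to zero or fails to concentrate. A weighted vertex cover problem on the empty cells of the true contingency table decides which occurs. The same problem gives the exact limit, always below one, of the posterior probability of the true pattern of empty cells.

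## 1 Introduction

When several types of measurement are taken on the same subjects, each type may support its own clustering, and investigators want to know how these clusterings are related. Gao, Bien and Witten (2020) give a frequentist test of independence for finite multiview mixtures. Bayesian nonparametric approaches include the dependence measures of Filippi, Holmes and Nieto-Barajas (2016) and the telescopic partitions of Franzolini, De Iorio and Eriksson (2023).

Dombowsky and Dunson (2023) build the dependence into a single parameter. Their product centered Dirichlet process (PCDP) is the prior

$$P\mid\rho,Q_1,Q_2\sim \mathrm{DP}(\rho,Q_1\times Q_2),\qquad Q_v\sim\mathrm{DP}(\gamma_v,H_v)\ \text{ independently}.\tag{1}$$

Ties in the two coordinates of a sample from $P$ define partitions $C_1$ and $C_2$, whose joint law is called CLIC. They prove that the expected Rand index is

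$$\tau_{12}=\frac1{1+\rho}+\frac{\rho}{1+\rho}\,\tau_{12}^0,\tag{2}$$

where $\tau_{12}^0$ is its value under independence. They fix $\gamma_1,\gamma_2$, place a hyperprior on $\rho$, and note that this yields a posterior for $\tau_{12}$. In an extension to graphical models, they suggest using $\rho$ to test the model on which the process is centered.

We ask how far this use of $\rho$ can go when the data come from a two-view finite Gaussian mixture with known covariances and at least two components per view. There are three answers.

1. A hyperprior that allows dependence can detect independent clusterings exactly when $\gamma_1+\gamma_2$ does not exceed the degrees of freedom of the true contingency table.
2. Under a Gamma hyperprior, the posterior of $\rho$ has a phase transition that depends on the true table only through its empty cells. In one phase $\tau_{12}\to1$, and this can happen for independent clusterings.
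3. Under a Gamma hyperprior or fixed $\rho$, the posterior probability of the true pattern of empty cells tends to an explicit power of $1/2$. For fixed $\rho$, and on one side of the transition, the numbers of extra clusters in the two views have independent $\mathrm{Poisson}(\gamma_v\log2)$ limits.

The closest earlier work concerns one view. Miller and Harrison (2014) and Alamichel et al. (2024) prove inconsistency for the number of clusters under several priors. Ascolani et al. (2023) give settings in which a hyperprior restores consistency. Rousseau and Mengersen (2011) show when superfluous components of a finite mixture are emptied. For Dirichlet process mixtures fitted to a finite mixture, Hairault, Robert and Rousseau (2022) bound the marginal likelihood from above. Ascolani (2026) gives a lower bound containing the factor $n^{-\gamma/2}$, where $\gamma$ is the concentration, and proves logarithmic growth of the number of clusters for large $\gamma$.

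That factor is one of the two competing terms in our threshold, and we follow the last three papers in controlling the posterior through prior mass near the truth. Their results do not cover (1) with finite $\rho$. There the random product base measure changes the order of the marginal likelihood and ties the cells of the table together. We know of no earlier analysis of the PCDP posterior under a fixed data distribution.

Section 2 gives the setting and Section 3 the theorems. Section 4 presents the approximation to the posterior on which they rest. Section 5 has examples and Section 6 discusses scope. All proofs are in the Supplementary Material.

## 2 Product Centered Mixtures under a Finite Truth

### 2.1 Model and Assumptions

Given $P$ from (1), the parameters $\theta_i=(\theta_{1i},\theta_{2i})$, $i\le n$, are i.i.d. from $P$. We write $\pi$ for the hyperprior on $\rho\in(0,\infty]$, where $\rho=\infty$ means $P=Q_1\times Q_2$. We assume the following throughout.

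- **(A1)** $X_i\mid\theta_i\sim\mathcal N_{d_1}(\theta_{1i},\Sigma_1)\times\mathcal N_{d_2}(\theta_{2i},\Sigma_2)$, with known positive definite $\Sigma_v$.
- **(A2)** Each $H_v$ has a continuous positive density and a finite second moment. None of $H_v,\gamma_v,\pi$ depends on $n$.
- **(A3)** The data $\boldsymbol X$ are i.i.d. from the mixture of the kernels in (A1) with mixing measure
$$P^0=\sum_{(j,k)\in S}p^0_{jk}\,\delta_{(\theta^0_{1j},\theta^0_{2k})},\qquad p^0_{jk}>0 .$$
Here $m_1,m_2\ge2$, the atoms within each view are distinct, and $S\subset[m_1]\times[m_2]$ meets every row and column.

We call the true clusterings *independent* if $P^0$ is a product measure. Let $K_v$ be the number of clusters in $C_v$. Let $S_n$ be the set of nonempty cells in the contingency table of $(C_1,C_2)$, considered up to relabeling rows and columns. The posterior is $\Pi(\cdot\mid\boldsymbol X)$, and its limits are in probability under (A3). Put

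$$s=|S|,\qquad \gamma_+=\gamma_1+\gamma_2,\qquad \Delta=(m_1-1)(m_2-1).$$

### 2.2 Covering the Empty Cells

Give row $j$ the weight $\ell_{1j}$, equal to the number of cells of $S$ in that row. Define column weights $\ell_{2k}$ likewise. Consider sets of rows and columns that cover every cell of $([m_1]\times[m_2])\setminus S$ and omit at least one row and at least one column. The *cover number* $w(S)$ is the least total weight of such a set. Thus $w(S)=0$ for a full table, and $w(S)=2(m-1)$ for an $m\times m$ diagonal table.

We call $\pi$ *regular* if it is a $\mathrm{Gamma}(a,b)$ law, with shape $a$, or is supported on a compact subset of $(0,\infty)$. The second case includes fixed $\rho$. Define

$$\kappa_0=\gamma_++w(S),\qquad \kappa_1=a+s-1,\qquad\kappa=\min(\kappa_0,\kappa_1),$$

with $\kappa_1=\infty$ in the compactly supported case.

Finally, let $\sigma$ be the law of $q=(q_1,q_2)$, where the vectors $q_v=(q_{v0},\dots,q_{vm_v})\sim\mathrm{Dir}(\gamma_v,\ell_{v1},\dots,\ell_{vm_v})$ are independent. The index $0$ stands for all components other than the true ones. Set

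$$Y(q)=1-\sum_{(j,k)\in S}q_{1j}q_{2k},\qquad F(x)=\int e^{-xY(q)}\,\sigma(dq).$$

## 3 Inference on Dependence

### 3.1 Detecting Independence

**Theorem 1.** *Assume (A1)–(A3) and $\pi\{(0,\infty)\}>0$.*

1. *If the true clusterings are independent and $\gamma_+>\Delta$, then $\Pi(\rho>R_n\mid\boldsymbol X)\to0$ for every sequence $R_n\to\infty$. Moreover, for some constant $C$,*
$$\Pi(\rho=\infty\mid\boldsymbol X)=O_P\{n^{-(\gamma_+-\Delta)/2}(\log n)^C\}.$$
2. *Suppose that the true clusterings are independent and $\gamma_+\le\Delta$. If $\pi\{\infty\}>0$ and $\int_{(0,\infty)}\rho^c\,\pi(d\rho)<\infty$ for some $c>0$, then $\Pi(\rho=\infty\mid\boldsymbol X)\to1$.*
3. *If the true clusterings are not independent, then $\Pi(\rho=\infty\mid\boldsymbol X)\to0$.*

Part 1 cannot be circumvented by heavy tails, or by a prior probability of independence close to one. The theorem also shows that the Bayes factor between $\rho=\infty$ and a Gamma hyperprior is consistent at every truth in (A3) if and only if $\gamma_1+\gamma_2\le1$.

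The threshold compares two effects on the marginal likelihood. Independence saves $\Delta$ parameters, which is worth a factor $n^{\Delta/2}$. However, both models must reduce the weight of their superfluous components to about $n^{-1/2}$. This costs $n^{-\gamma_+/2}$ when $\rho=\infty$, but only $(\log n)^{-\gamma_+}$ for fixed finite $\rho$.

### 3.2 The Dependence Parameter under a Gamma Hyperprior

**Theorem 2.** *Assume (A1)–(A3) and $\pi=\mathrm{Gamma}(a,b)$.*

1. *If $\kappa_0>\kappa_1$, the posterior of $\frac12\rho\log n$ converges in total variation to the law with density proportional to $x^{\kappa_1-1}F(x)$.*
2. *If $\kappa_0=\kappa_1$, then $\Pi(R/\log n<\rho<1/R\mid\boldsymbol X)\to1$ for every $R>0$.*
3. *If $\kappa_0<\kappa_1$, the posterior of $\rho$ is within $o_P(1)$ in total variation of a deterministic sequence of laws that is tight in $(0,\infty)$. On each compact interval, their densities are bounded away from zero and infinity, uniformly in large $n$.*

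By (2), the posterior of $\tau_{12}$ therefore concentrates at $1$ when $\gamma_++w(S)\ge a+s-1$, and otherwise does not concentrate at any value. The sizes of the positive cell probabilities play no part in this criterion.

### 3.3 The Contingency Table

**Theorem 3.** *Assume (A1)–(A3) and let $\pi$ be regular. Then*

$$\Pi(S_n=S\mid\boldsymbol X)\longrightarrow 2^{-\kappa}.$$

*If $\kappa_0\le\kappa_1$, the posterior of $(K_1-m_1,K_2-m_2)$ converges in total variation to*

$$\mathrm{Poisson}(\gamma_1\log2)\times\mathrm{Poisson}(\gamma_2\log2).$$

In the second statement the numbers of extra clusters stay bounded, in contrast with a single Dirichlet process of large fixed concentration. They do not vanish, and their limit involves only $\gamma_1$ and $\gamma_2$.

## 4 Posterior Approximation

Put $t=\frac12\log n$. For $(j,k)\in S$ let $\alpha_{jk}=\rho q_{1j}q_{2k}$, and write

$$A=\sum_S\alpha_{jk},\qquad Z=\rho-A=\rho Y(q),\qquad h_\rho(q)=\Gamma(1+A)\prod_S\frac{(p^0_{jk})^{\alpha_{jk}}}{\Gamma(1+\alpha_{jk})}.$$

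With $G(t)$ the normalizing constant, define

$$\nu_t(d\rho,dq)=G(t)^{-1}\rho^{s-1}h_\rho(q)\,e^{-tZ}\,\sigma(dq)\,\pi(d\rho).\tag{3}$$

We generate a random pattern $\widetilde S$ in three steps.

1. Draw $(\rho,q)\sim\nu_t$.
2. For each $(j,k)\notin S$ with $0\le j\le m_1$ and $0\le k\le m_2$, independently place a $\mathrm{Poisson}(t\rho q_{1j}q_{2k})$ number of tokens in that cell.
3. Split row $0$ into new rows by a Chinese restaurant partition $\mathrm{CRP}(\gamma_1)$ of its tokens. Independently split column $0$ by a $\mathrm{CRP}(\gamma_2)$ partition. Let $\widetilde S$ consist of $S$ and the cells that contain tokens.

Let $\mathcal M_n(\pi)$ be the marginal likelihood divided by the likelihood at $P^0$, and let $D=s-1+m_1d_1+m_2d_2$.

**Proposition 1.** *Assume (A1)–(A3) and let $\pi$ be regular. The total variation distance between the posterior of $(\rho,S_n)$ and the law of $(\rho,\widetilde S)$ tends to zero. Moreover, $n^{-D/2}G(t)/\mathcal M_n(\pi)=O_P(1)$.*

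Informally, the likelihood forces the weight outside the true cells below $n^{-1/2}$, which produces the factor $e^{-tZ}$ in (3). Those cells are empty only when their weight is below about $n^{-1}$, which produces $e^{-2tZ}$. The probability of the true pattern is thus close to $G(2t)/G(t)$, and we show that this ratio tends to $2^{-\kappa}$.

## 5 Illustrations

Table 1 evaluates Theorems 2 and 3 at $\gamma_1=\gamma_2=1$ and $\rho\sim\mathrm{Gamma}(1,1)$, the values of these hyperparameters in the simulations of Dombowsky and Dunson.

| Pattern $S$ | $s$ | $w(S)$ | Posterior of $\rho$ | $\lim\Pi(S_n=S\mid\boldsymbol X)$ |
|---|---|---|---|---|
| $2\times2$, full | 4 | 0 | does not concentrate | $1/4$ |
| $2\times2$, one empty cell | 3 | 1 | tends to $0$ (critical case) | $1/8$ |
| $2\times2$, diagonal | 2 | 2 | of order $1/\log n$ | $1/4$ |
| $3\times3$, triangular | 6 | 2 | does not concentrate | $1/16$ |
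| $3\times3$, empty diagonal | 6 | 6 | of order $1/\log n$ | $1/64$ |

*Table 1: Limiting behavior of the posterior.*

The last two tables have the same dimensions and the same number of occupied cells, but lie in different phases. With equal cell probabilities, the last has population Rand index $2/3$, while the posterior of $\tau_{12}$ concentrates at $1$.

Now take two independent clusterings with two clusters each, so that $\Delta=1$, and keep the $\mathrm{Gamma}(1,1)$ hyperprior. At $\gamma_1=\gamma_2=1/2$ the Bayes factor selects independence. At $\gamma_1=\gamma_2=1$ it selects dependence. At $\gamma_1=\gamma_2=2$ the posterior of $\tau_{12}$ concentrates at $1$, the value for identical partitions.

## 6 Discussion and Extensions

In the PCDP, $\rho$ controls both the departure from independence and the ease with which unneeded components are emptied. The theorems identify when the second role dominates. For testing independence in our setting, they support the choice $\gamma_1+\gamma_2\le1$. They do not argue against the realized Rand index of $C_1$ and $C_2$, which Dombowsky and Dunson also recommend and which is insensitive to very small cells.

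We have treated the infinite PCDP with two views, fixed $\gamma_v$ and known covariances. The computations of Dombowsky and Dunson use a finite approximation and estimate the variances, so our theorems do not apply to them directly. Those variants, and hyperpriors on $\gamma_v$, are not settled here. We also give no convergence rates in Theorems 2 and 3. Their natural scale is $\log n$, so the limits may be approached slowly.

# Supplementary Material

## A Proofs and Additional Results

A linear change of variables lets us take $\Sigma_v=I$. Write $\eta=n^{-1/2}=e^{-t}$. Let $f_P$ be the mixture density and $\mathbb P_P$ the law of $n$ observations from it, with $f_0$ and $\mathbb P_0$ corresponding to $P^0$. Put $\Lambda_n(P)=d\mathbb P_P/d\mathbb P_0$.

Positive constants $c,C$ do not depend on $n$, $\rho$ or $q$, and $n$ is taken large. A term is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly in the variables concerned. We write $\bar q_v=(q_{v1},\dots,q_{vm_v})/(1-q_{v0})$. Under $\sigma$, the variables $q_{10},q_{20},\bar q_1,\bar q_2$ are independent, $q_{v0}\sim\mathrm{Beta}(\gamma_v,s)$, and $\bar q_v$ has a bounded density.

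### A.1 Bounds on the Likelihood

In each view, fix balls $U_{vj}$ with disjoint closures, centered at the $\theta^0_{vj}$. Let $g(\theta)=\min\{1,\mathrm{dist}(\theta,\mathrm{supp}\,P^0)^2\}$, and let $P_v$ denote the marginals of $P$. Define $\delta(P)=\delta_1+\delta_2+\delta_3$ by

$$\delta_1=\int g\,dP,\quad \delta_2=\sum_S|P(U_{1j}\times U_{2k})-p^0_{jk}|,\quad \delta_3=\sum_{v,j}\Big|\int_{U_{vj}}(\theta-\theta^0_{vj})\,P_v(d\theta)\Big|.$$

Discrepancies of this form appear in Gassiat and van Handel (2014). Also put $\chi(P)=\|(f_P-f_0)/\sqrt{f_0}\|_2$.

**Lemma 1.** *Let $\Pi_n$ be deterministic finite measures on mixing distributions.*

1. *For $M\ge1$ there are events $E_M$, determined by $\boldsymbol X$, such that $\mathbb P_0(E_M^c)\le C/M^2$ and $\mathbb P_P(E_M)\le C_Me^{-2\delta(P)/\eta}$ for all $P$. Consequently $\int\Lambda_n\,d\Pi_n=O_P(\int e^{-\delta/\eta}\,d\Pi_n)$.*
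2. *If $\Pi_n$ is carried by $\{\chi\le l\eta\}$, then $\int\Lambda_n\,d\Pi_n$ is at least half the mass of $\Pi_n$, with probability at least $1-4(e^{l^2}-1)$.*

*Proof.* Let $\mathcal V$ be the space of functions $\theta\mapsto\mathbb E_\theta\varphi(X)$ with $\varphi$ bounded. It contains the constants, all isotropic Gaussian functions of variance at least $2$, and their derivatives. Expanding the product shows that it contains

$$g^*(\theta)=\prod_{\theta'\in\mathrm{supp}\,P^0}\big\{1-e^{-|\theta-\theta'|^2/(4s)}\big\},$$

and $cg\le g^*\le Cg$.

Each scalar integrand $\psi$ in $\delta_2$ or $\delta_3$ is bounded, and is affine near each atom of $P^0$. By Hermite interpolation, there is a polynomial multiple $\psi^*\in\mathcal V$ of $e^{-|\theta|^2/4}$ with the same values and gradients at those atoms. Then $|\psi-\psi^*|\le Cg$, so

$$\Big|\int\psi\,d(P-P^0)\Big|\le\Big|\int\psi^*d(P-P^0)\Big|+C\int g^*d(P-P^0).$$

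Hence there is a bounded vector-valued $\varphi$ with $\delta(P)\le|\mathbb E_P\varphi-\mathbb E_0\varphi|$ for all $P$.

Take $E_M=\{|n^{-1}\sum_i\varphi(X_i)-\mathbb E_0\varphi|\le M\eta\}$. Chebyshev's inequality bounds $\mathbb P_0(E_M^c)$, and Hoeffding's inequality gives

$$\mathbb P_P(E_M)\le C\exp\{-c(\delta(P)/\eta-M)_+^2\}\le C_Me^{-2\delta(P)/\eta}.$$

Since $\mathbb E_0\{\Lambda_n(P)1_{E_M}\}=\mathbb P_P(E_M)$, Markov's inequality completes part 1.

For part 2, $\mathbb E_0(\Lambda_n-1)^2=(1+\chi^2)^n-1\le e^{l^2}-1$. Apply Jensen's and Chebyshev's inequalities. ∎

### A.2 Prior Mass near the Truth

Let $B_{vj}$ be the ball of radius $t^{-2}$ about $\theta^0_{vj}$, and let $B_{v0}$ be the complement of their union in view $v$. Put $\mu_{vj}=\gamma_vH_v(B_{vj})$, so that $\mu_{vj}\asymp t^{-2d_v}$ for $j\ge1$. Let $\mu=\prod_v\prod_{j\ge1}\mu_{vj}$.

Under the prior, set $q_{vj}=Q_v(B_{vj})$. The conditional measures $\bar Q_{vj}=Q_v(\cdot\mid B_{vj})$ are independent of each other and of $q$, with laws $\mathrm{DP}\{\mu_{vj},H_v(\cdot\mid B_{vj})\}$. The density of $q$ is

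$$\{1+o(1)\}\,\mu\prod_v\prod_{j\ge0}q_{vj}^{\mu_{vj}-1}.\tag{4}$$

On $\mathcal Q=\{\min_{v,j} q_{vj}\ge\exp(-t^{3/2})\}$, the exponents $\mu_{v0}$ and $\mu_{vj}$, $j\ge1$, may be replaced by $\gamma_v$ and $0$. This changes (4) by a factor $1+o(1)$.

Call a parameter value *spurious* if it lies outside $\bigcup_SB_{1j}\times B_{2k}$. Let $W$ be the $P$-mass of the spurious set, and let $P'$ be $P$ conditioned on that set. Put $u_{jk}=P(B_{1j}\times B_{2k})/(1-W)$ for $(j,k)\in S$.

Given $Q_1,Q_2$ and finite $\rho$, the variables $u\sim\mathrm{Dir}(\alpha)$, $W\sim\mathrm{Beta}(Z,A)$ and $P'$ are independent. The last is a Dirichlet process with concentration $Z$, centered on $Q_1\times Q_2$ conditioned on the spurious set. Writing $h_\rho(q;u)$ for $h_\rho(q)$ with $u$ in place of $p^0$, the densities of $u$ and $W$ are

$$\frac{h_\rho(q;u)}{A}\prod_S\frac{\alpha_{jk}}{u_{jk}}\qquad\text{and}\qquad\frac A\rho\binom\rho Z Zy^{Z-1}(1-y)^{A-1}.\tag{5}$$

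Here $\binom\rho Z=\Gamma(1+\rho)/\{\Gamma(1+Z)\Gamma(1+A)\}$. The function $\log\Gamma(1+x)$ is convex and vanishes at $0$, and its derivative lies in $[-1,\log(1+x)]$. Therefore

$$1\le\binom\rho Z\le\{e(1+\rho)\}^Z.\tag{6}$$

Stirling's formula gives

$$h_\rho(q;u)\le C\,\frac{(1+A)^{1/2}}{\prod_S(1+\alpha_{jk})^{1/2}}\exp\{-A\,\mathrm{KL}(\alpha/A\,\|\,u)\}\le C.\tag{7}$$

We also use the identity $\prod_S\alpha_{jk}=\rho^s\prod_v\prod_{j\ge1}q_{vj}^{\ell_{vj}}$, which is how $\sigma$ arises.

To describe $P$ inside the balls, take a stick-breaking representation $P=\sum_i\varpi_i\delta_{\xi_i}$, with the $\xi_i$ i.i.d. from $Q_1\times Q_2$. Let $\mathcal F$ be the $\sigma$-field generated by $q$, the $\bar Q_{v0}$, the $\varpi_i$, and the $\xi_i$ with every coordinate that falls in a ball replaced by the label of that ball. For $\rho=\infty$, use only $q$ and the $\bar Q_{v0}$.

For $j\ge1$, the $\bar Q_{vj}$ are independent of $\mathcal F$. Given these measures and $\mathcal F$, the hidden coordinates are independent draws from the corresponding $\bar Q_{vj}$, because the base measure is a product. Write, in stick-breaking order,

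$$\bar Q_{vj}=\sum_l\beta_{vjl}\delta_{\zeta_{vjl}},\qquad P_v(\cdot\mid B_{vj})=\sum_l\omega_{vjl}\delta_{\zeta_{vjl}}.$$

Given $\mathcal F$, it follows that:

- the variables belonging to different $(v,j)$ are independent;
- the atoms $\zeta_{vjl}$ are i.i.d. from $H_v(\cdot\mid B_{vj})$ and independent of the weights;
- $\mathbb E(\omega_{vjl}\mid\mathcal F,\beta)=\beta_{vjl}$.

Let $\zeta=(\zeta_{vj1})_{v,j}$. Call $P$ *clean* if $\omega_{vj1}\ge1-n^{-2}$ for all $v$ and $j\ge1$. Since $1-\beta_{vj1}\sim\mathrm{Beta}(\mu_{vj},1)$, Markov's inequality gives

$$\Pr(\text{not clean}\mid\mathcal F,\zeta)\le\sum_{v,j}\{\Pr(1-\beta_{vj1}>n^{-3})+n^{-1}\}\le C/t.\tag{8}$$

**Lemma 2.** *Let $\mathbb E_\rho$ denote prior expectation given $\rho$, and put $I_n(\rho)=\mathbb E_\rho e^{-\delta/\eta}$. Up to negligible terms, for every $\rho\in(0,\infty]$,*

$$I_n(\rho)\le C\eta^{D-s+1}\mu^{-1}\Pr(W\le\eta t^6,\ |u-p^0|\le3\eta t^6).\tag{9}$$

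*For $\rho\le n^{1/5}$ and measurable sets $\mathcal A,\mathcal B$, again up to negligible terms,*

$$\mathbb E_\rho\{e^{-\delta/\eta};(q,W)\in\mathcal A\}\le C\eta^D\rho^{s-1}\iint_{\mathcal A\cap\{y\le\eta t^6\}}h_\rho(q)\{e(1+\rho)\}^ZZy^{Z-1}\,dy\,\sigma(dq),\tag{10}$$

$$\mathbb E_\rho(e^{-\delta/\eta};q\in\mathcal B)\le C\eta^D\rho^{s-1}\int_{\mathcal B}h_\rho(q)e^{-tZ/2}\,\sigma(dq).\tag{11}$$

*Restricting the expectation in (11) to $P$ that are not clean gains a factor $t^{-1/2}$.*

*Proof.* The event $\mathcal E=\{W\le\eta t^6,\ \delta_2\le\eta t^2\}$ belongs to $\mathcal F$. Since $\delta_1\ge t^{-4}W$, we have $e^{-\delta/\eta}\le e^{-t^2}$ off $\mathcal E$, which is negligible. On $\mathcal E$ we have $|u-p^0|\le3\eta t^6$ and $P_v(B_{vj})\ge c$ for $j\ge1$.

Fix $(v,j)$ and let $l_*$ be the first index with $\sum_{l\le l_*}\omega_{vjl}\ge1/2$. By Markov's inequality, $\Pr(l_*>l\mid\mathcal F)\le2\mu_{vj}^l$, so $l_*$ has bounded conditional moments of every order. Some atom has weight at least $1/(2l_*)$, and its location has density at most $C/\mu_{vj}$. On $\mathcal E$, integrating the $(v,j)$ factor of $e^{-\delta_3/\eta}$ over that location gives at most $C(\eta l_*)^{d_v}/\mu_{vj}$. Conditional independence now yields

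$$\mathbb E(e^{-\delta_3/\eta}\mid\mathcal F)\le C\eta^{D-s+1}/\mu\quad\text{on }\mathcal E.$$

This proves (9). By (8) and the Cauchy–Schwarz inequality applied to the powers of $l_*$, restriction to $P$ that are not clean gains $t^{-1/2}$.

For (10), note that $P(U_{1j}\times U_{2k})=(1-W)u_{jk}+WP'(U_{1j}\times U_{2k})$. Given $W$ and $P'$, the Lebesgue integral of $e^{-\delta_2/\eta}1_{\mathcal E}$ over $u$ is thus at most $C\eta^{s-1}$. Also $h_\rho(q;u)\le2h_\rho(q)$ on $\mathcal E$, because $\rho\eta t^6\to0$. Combining (4)–(6) gives (10) on $\mathcal Q$.

We have $e(1+\rho)\eta t^6\le\eta^{1/2}$, so the integral of $\{e(1+\rho)\}^ZZy^{Z-1}$ over $y\le\eta t^6$ is at most $e^{-tZ/2}$. This shows that (10) implies (11). It also bounds the contribution of $\mathcal Q^c$ by $C\rho^{s-1}\int_{\mathcal Q^c}\prod_vq_{v0}^{\gamma_v/2-1}dq$, which is negligible. ∎

### A.3 Asymptotics of the Approximating Measure

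The use of a linear program to find the exponent of a Laplace integral is the classical Newton polyhedron method; see Watanabe (2009) for such exponents in Bayesian statistics. To obtain ratio limits we use Prékopa's (1973) theorem that marginals of log-concave functions are log-concave.

**Lemma 3.** *Let $h$ be continuous and positive on the product of the two closed simplices, and put $F_h(x)=\int he^{-xY}d\sigma$. Then $F_h(rx)/F_h(x)\to r^{-\kappa_0}$ as $x\to\infty$, for every $r>0$. Also $F(x)\ge cx^{-\kappa_0}$ for $x\ge1$.*

*Proof.* Divide the domain into regions according to the indices $(j_1,j_2)$ of the largest coordinates of $q_1$ and $q_2$. In one region use the coordinates $y_{vj}=q_{vj}/q_{vj_v}\in(0,1]$, $j\ne j_v$. Set $y_{vj_v}=1$ and $\ell_{v0}=\gamma_v$. Up to factors that are continuous and positive on the closed cube, $\sigma(dq)$ and $Y$ equal

$$\prod y_{vj}^{\ell_{vj}-1}dy\qquad\text{and}\qquad Y_0=\sum_{(j,k)\notin S}y_{1j}y_{2k},$$

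where the sum includes row $0$ and column $0$.

For a box $B$ in the cube, let $J_B(x)=\int_Be^{-xY_0}\prod y_{vj}^{\ell_{vj}-1}dy$. In the variables $\log x$ and $\log y$, the integrand is jointly log-concave. Hence $\log J_B$ is a concave, decreasing function of $\log x$. If $-\kappa_B\in[-\infty,0]$ is its limiting slope, then $J_B(rx)/J_B(x)\to r^{-\kappa_B}$ for $r>1$, and $\log J_B(x)/\log x\to-\kappa_B$.

We claim that, for the whole cube, $\kappa_B$ is the value $\kappa^*$ of the program

$$\min\sum\ell_{vj}\lambda_{vj}\quad\text{subject to}\quad\lambda\ge0,\quad\lambda_{vj_v}=0,\quad\lambda_{1j}+\lambda_{2k}\ge1\ \text{ for }(j,k)\notin S.$$

If $(j_1,j_2)\notin S$, the program is infeasible and $Y_0\ge1$, so both are infinite. Otherwise, take an optimal $\lambda$ and integrate over $\{y_{vj}\le x^{-\lambda_{vj}}\}$ to get $J_B(x)\ge cx^{-\kappa^*}$. Conversely, the substitution $y=x^{-\lambda}$ maps $\{Y_0\le1/x\}$ into the feasible set. The monomial measure of $\{Y_0\le1/x\}$ is therefore at most $Cx^{-\kappa^*}(\log x)^{m_1+m_2}$. Splitting the integral at $Y_0=(\log x)^2/x$ gives $J_B(x)\le x^{-\kappa^*+o(1)}$, as claimed.

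The cells $(0,j_2)$ and $(j_1,0)$ force $\lambda_{10}=\lambda_{20}=1$ at an optimum, at cost $\gamma_+$. What remains is a fractional vertex cover problem on a bipartite graph, with row $j_1$ and column $j_2$ excluded. Its constraint matrix is totally unimodular, so it has a $0$–$1$ optimum. The minimum of $\kappa^*$ over all regions is therefore $\gamma_++w(S)=\kappa_0$. In particular, $F(x)\ge cx^{-\kappa_0}$.

Finally, cut the cubes into finitely many boxes on which $h$ and the continuous factors are nearly constant. For any $\varepsilon\in(0,1)$, this gives a function $J(x)=\sum_Bc_BJ_B(c_B'x)$, with positive constants $c_B,c_B'$, such that

$$(1-\varepsilon)J\{(1+\varepsilon)x\}\le F_h(x)\le(1+\varepsilon)J\{(1-\varepsilon)x\}.$$

The least $\kappa_B$ equals $\kappa_0$, and terms with larger exponents are of smaller order. Thus $J(rx)/J(x)\to r^{-\kappa_0}$. Let $\varepsilon\to0$. ∎

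**Lemma 4.** *Let $\pi$ be regular and let $t\to\infty$.*

1. *If $\pi$ is a Gamma law, the three conclusions of Theorem 2 hold for $\nu_t$ in place of the posterior.*
2. *Under $\nu_t$, $\rho$ is bounded in probability and $tZ$ converges in law to $\mathrm{Gamma}(\kappa,1)$. Also $G(2t)/G(t)\to2^{-\kappa}$ and $G(t)\ge ct^{-\kappa_0}$.*
3. *If $\kappa_0\le\kappa_1$, then $(t\rho q_{10},t\rho q_{20})$ converges in law to $\mathrm{Gamma}(\gamma_1,1)\times\mathrm{Gamma}(\gamma_2,1)$.*

*Proof.* The function $h_\rho(q)$ is positive and jointly continuous, equals $1$ at $\rho=0$, and is bounded by (7). Restricting $\rho$ to a compact interval of positive prior mass gives $G(t)\ge cF(t)\ge ct^{-\kappa_0}$.

For a Gamma hyperprior, the density of $\rho$ under $\nu_t$ is proportional to

$$\rho^{\kappa_1-1}e^{-b\rho}F_{h_\rho}(\rho t).\tag{12}$$

*Case $\kappa_0>\kappa_1$.* The function $x^{\kappa_1-1}F(x)$ is integrable. Substitute $x=\rho t$ and apply dominated convergence. This gives the stated limit law, and shows that $t^{\kappa_1}G(t)$ has a finite positive limit.

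*Case $\kappa_0<\kappa_1$.* Choose $\kappa'\in(\kappa_0,\kappa_1)$. Potter's bound for regularly varying functions (Bingham et al., 1987, Theorem 1.5.6), together with $F\le1$ and monotonicity, gives $F(\rho t)/F(t)\le C\max(1,\rho^{-\kappa'})$. Thus (12), divided by $F(t)$, has an integrable majorant independent of $t$. By Lemma 3 it is also bounded above and below on compact intervals.

*Case $\kappa_0=\kappa_1$.* Write $F(x)=x^{-\kappa}V(x)$, where $V$ is slowly varying and bounded below on $[1,\infty)$. After multiplication by $t^\kappa$, the mass of (12) is $O(1)$ on $\{\rho t\le R\}$ and $O\{V(t)\}$ on $\{\rho\ge1/R\}$. Its total mass is at least $c\int_1^tV(x)\,dx/x$. This integral tends to infinity. So does its ratio to $V(t)$, since the part over $[t/r,t]$ is asymptotic to $V(t)\log r$ for every $r>1$.

This proves part 1, and shows that $\rho$ is bounded in probability. For $r\ge1$,

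$$\mathbb E_{\nu_t}e^{-(r-1)tZ}=\frac{G(rt)}{G(t)}=\mathbb E_{\nu_t}\frac{F_{h_\rho}(r\rho t)}{F_{h_\rho}(\rho t)}.$$

If $\kappa_0>\kappa_1$, this tends to $r^{-\kappa_1}$ by the first case. Otherwise $\rho t\to\infty$ in probability. Lemma 3 holds uniformly over $\{h_\rho:0\le\rho\le R\}$, since this family is compact in the supremum norm and bounded below. The limit is then $r^{-\kappa_0}$. Part 2 follows by the continuity theorem for Laplace transforms.

For part 3, put $x=\rho t$ and $\bar Y=1-\sum_S\bar q_{1j}\bar q_{2k}$. We have $x\to\infty$ and $\bar Y\le Y=tZ/x\to0$ in probability. Given $(\rho,\bar q)$, the density of $(y_1,y_2)=(xq_{10},xq_{20})$ on $(0,x)^2$ is proportional to

$$h_\rho(q)\exp\{-(1-\bar Y)(y_1+y_2-y_1y_2/x)\}\prod_vy_v^{\gamma_v-1}(1-y_v/x)^{s-1}.$$

For bounded $\rho$, the factor $h_\rho(q)$ is bounded above and below and is asymptotically free of $y$. Since $y_1+y_2-y_1y_2/x\ge\max(y_1,y_2)$, dominated convergence gives the result. ∎

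### A.4 Proof of Proposition 1

Put $a_n=\eta^DG(t)$. By Lemma 4, negligible terms are $o(a_n)$. Let $\vartheta=(u,\zeta)$. This $D$-dimensional vector parametrizes a mixture $f_\vartheta$ with pattern $S$, and we write $\vartheta^0$ for its true value. For $R,L\ge1$ and $\varepsilon\in(0,1)$, define

$$\mathcal T=\{(\rho,q):\rho\le R,\ R^{-1}\le tZ\le R,\ q\in\mathcal Q\},$$
$$\Omega=\{(\rho,q)\in\mathcal T,\ W\le\eta^{1+\varepsilon},\ |\vartheta-\vartheta^0|\le L\eta\}.$$

In Steps 1–3, probabilities refer to the joint Bayesian law of the parameters and the data.

**Step 1: the complement of $\Omega$.** We show that, for each $M$, $\limsup_n a_n^{-1}\Pr(\Omega^c\cap E_M)$ is arbitrarily small when $R$ and $L$ are large and $\varepsilon R$ is small. By Lemma 1 it suffices to bound the integral of $e^{-2\delta/\eta}$ over $\Omega^c$. The event $\rho>n^{1/5}$ is negligible, and four sets cover the rest.

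- On $\mathcal T^c$, (11) gives $C\eta^DG(t/2)\,\nu_{t/2}(\mathcal T^c)$. By Lemma 4, and because $\sigma(\mathcal Q^c)$ is negligible, this is an arbitrarily small multiple of $a_n$ for large $R$.
- On $\mathcal T\cap\{W>\eta^{1+\varepsilon}\}$, the integral over $y$ in (10) is $e^{-tZ}\{1-e^{-\varepsilon tZ}+o(1)\}$. The contribution is at most $Ca_n\{\varepsilon R+o(1)\}$.
- Measures that are not clean contribute $O(a_nt^{-1/2})$, by Lemma 2.
- For clean $P$, the definitions of $\delta_2$ and $\delta_3$ give $|\vartheta-\vartheta^0|\le C\{\delta(P)+W+n^{-2}\}$. If $W\le\eta^{1+\varepsilon}$ and $|\vartheta-\vartheta^0|>L\eta$, then $e^{-2\delta/\eta}\le e^{-cL}e^{-\delta/\eta}$. By (11), the contribution is at most $Ca_ne^{-cL}$.

**Step 2: the pattern on $\Omega$.** Fix $R,L,\varepsilon$. By (4)–(6) and the independence of $\zeta$ from $\mathcal F$, the law of $(\rho,q,W,\vartheta)$ on $\Omega$ is, uniformly,

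$$\{c_*+o(1)\}\,\rho^{s-1}h_\rho(q)\,\pi(d\rho)\,\sigma(dq)\;Zy^{Z-1}dy\;d\vartheta.\tag{13}$$

The factor $\mu$ in (4) has canceled against the density of $\zeta$, and $c_*>0$ does not depend on $R,L,\varepsilon$. The integral over $y\le\eta^{1+\varepsilon}$ is $e^{-(1+\varepsilon)tZ}$.

By (8), with conditional probability $1-O(1/t)$, every sampled coordinate in a ball $B_{vj}$ equals $\zeta_{vj1}$. We may therefore move all such coordinates to $\zeta_{vj1}$, at a total variation cost $o(a_n)$. After this change the nonspurious observations are i.i.d. from $f_\vartheta$. They occupy every cell of $S$ with probability tending to one. At a further cost $o(a_n)$, we may thus replace $S_n$ by the union of $S$ and the cells of the spurious observations.

The number of spurious observations is $N\sim\mathrm{Binomial}(n,W)$. Their parameters are generated by a $\mathrm{CRP}(Z)$ partition with, say, $T$ blocks. Each block independently selects a cell $(j,k)\notin S$ with probability $q_{1j}q_{2k}/Y$. Coordinates with label $0$ are then drawn from $\bar Q_{v0}$, so their ties follow $\mathrm{CRP}(\mu_{v0})$, where $\mu_{v0}\to\gamma_v$.

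Put $z=tZ\in[R^{-1},R]$. Under the leading term of (13), given $(\rho,q,\vartheta)$,

$$\log(nW)=t(1-\varepsilon-\mathsf E/z),\qquad \mathsf E\sim\mathrm{Exp}(1).$$

If $\mathsf E>(1-\varepsilon)z$, then $N=T=0$ with probability tending to one. If $\mathsf E<(1-\varepsilon)z$, then $N\to\infty$ and $Z\log N-\{(1-\varepsilon)z-\mathsf E\}\to0$ in probability. In this case $T-1$ is a sum of independent Bernoulli variables with means $Z/(Z+i)$, $1\le i<N$. The means sum to $Z\log N+o(1)$ and their squares sum to $o(1)$. Hence $T-1$ is asymptotically $\mathrm{Poisson}\{(1-\varepsilon)z-\mathsf E\}$.

Regard $\mathsf E$ as the first point of a unit-rate Poisson process. It follows that the law of $T$ is within $o(1)$ of $\mathrm{Poisson}\{(1-\varepsilon)z\}$. The argument applies along every convergent sequence of values of $z$, so the error is uniform. The pattern therefore follows the token construction of Section 4 up to $o(1)$, with all Poisson means multiplied by $1-\varepsilon$.

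**Step 3: the data do not detect the spurious observations.** Condition on $(\rho,q,W,\vartheta)$ and on the multiset $\{\theta'_1,\dots,\theta'_N\}$ of spurious parameters. By exchangeability, their positions are given by a uniform injection $\iota:[N]\to[n]$. The density of $\boldsymbol X$ relative to $f_\vartheta^{\otimes n}$ is

$$\mathbb E_\iota\prod_{i\le N}\frac{\mathcal N(X_{\iota(i)};\theta'_i,I)}{f_\vartheta(X_{\iota(i)})}.$$

Let $B=\max_i\int\mathcal N(x;\theta'_i,I)^2/f_\vartheta(x)\,dx$, with $B=1$ if $N=0$. Let $O$ be the size of the overlap between the ranges of two independent injections. By the Cauchy–Schwarz inequality, the second moment of this density is at most

$$\mathbb EB^O=\sum_k(B-1)^k\,\mathbb E\binom Ok\le\sum_k(B-1)^k\binom Nk\Big(\frac Nn\Big)^k\le e^{BN^2/n}.$$

Since $W\le\eta^{1+\varepsilon}$, we have $N^2/n\to0$ in probability. Also $B$ is bounded in probability. Indeed, $T$ is bounded in probability, and each coordinate of a block either lies in a ball or has marginal law $H_v(\cdot\mid B_{v0})$. The conditional law of $\boldsymbol X$ is therefore within $o(1)$ of $f_\vartheta^{\otimes n}$ in expected total variation.

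**Step 4: conclusion.** Define the measure

$$\mathbb L_n=\eta^{-D}\int_{|\vartheta-\vartheta^0|\le L\eta}f_\vartheta^{\otimes n}\,d\vartheta.$$

Let $\nu'$ be the measure on pairs $(\rho,\text{pattern})$ obtained from $1_{\mathcal T}e^{-\varepsilon tZ}\nu_t$ by the token construction, with means multiplied by $1-\varepsilon$. Its distance from the law of $(\rho,\widetilde S)$ is at most $C\{\nu_t(\mathcal T^c)+\varepsilon R\}$.

Steps 1–3 show that, on $E_M$, the joint law of $(\boldsymbol X,\rho,S_n)$ is

$$a_n(c_*\mathbb L_n\otimes\nu'+\mathrm{Rem}_n).$$

For each $M$, we can choose $R,L,\varepsilon$ to make both $\limsup_n\|\mathrm{Rem}_n\|$ and the preceding distance arbitrarily small.

For Gaussian kernels, $\|(f_\vartheta-f_0)/\sqrt{f_0}\|_2\le C|\vartheta-\vartheta^0|$ near $\vartheta^0$. Apply Lemma 1(2) on balls of radius $l\eta$ with $l$ small. It shows that $d\mathbb L_n/d\mathbb P_0$ is bounded away from zero in probability, uniformly in $L\ge1$. The $\boldsymbol X$-marginal of $|\mathrm{Rem}_n|$ has a density relative to $\mathbb P_0$ with mean $\|\mathrm{Rem}_n\|$. By Markov's inequality, this density is small with high probability. Since $\mathbb P_0(E_M^c)\le C/M^2$, Bayes' formula gives the first assertion. Taking the $\boldsymbol X$-marginal gives the second. ∎

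### A.5 Proof of Theorem 1

Condition $\pi$ on a compact subinterval of $(0,\infty)$ with positive mass. Proposition 1 and Lemma 4, applied to this conditional prior, give

$$\eta^Dt^{-\kappa_0}/\mathcal M_n(\pi)=O_P(1).\tag{14}$$

If $\delta(P)\to0$, then $P\to P^0$ weakly, and weak limits of product measures are products. In part 3, $\delta$ is therefore bounded below on product measures. Thus $I_n(\infty)\le e^{-c\sqrt n}$, and part 3 follows from Lemma 1 and (14).

From now on $p^0=p_1^0\otimes p_2^0$. Then $\kappa_0=\gamma_+$, $Y=1-(1-q_{10})(1-q_{20})$ and $s-1=\Delta+(m_1+m_2-2)$. Since $Y\asymp q_{10}+q_{20}$, we have $F(x)\asymp(1+x)^{-\gamma_+}$. We bound $I_n(\rho)$ in three ranges.

**Small $\rho$.** By (7) and (11),

$$\sup_{\rho\le1}I_n(\rho)\le C\eta^D\sup_{\rho\le1}\rho^{s-1}(1+\rho t)^{-\gamma_+}+o(\eta^D)=o(\eta^D).\tag{15}$$

**Moderate $\rho$.** Let $1\le\rho\le n^{1/5}$. On $\{Y\le1/2\}$ we have $A\ge\rho/2$ and $\alpha/A=\bar q_1\otimes\bar q_2$. By (7) and Pinsker's inequality,

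$$h_\rho(q)\le C\rho^{-(s-1)/2}\exp\Big(-c\rho\sum_v|\bar q_v-p^0_v|^2\Big).$$

Indeed, all $\alpha_{jk}$ are of order $\rho$ when $\bar q$ is near $(p^0_1,p^0_2)$, and elsewhere the exponential absorbs the power of $\rho$.

In (11), integration over $\bar q$ now contributes $C\rho^{-(m_1+m_2-2)/2}$, and integration over $(q_{10},q_{20})$ contributes $C(\rho t)^{-\gamma_+}$. The set $\{Y>1/2\}$ adds at most $C\eta^D\rho^{s-1}e^{-\rho t/4}$. Hence

$$I_n(\rho)\le C\eta^Dt^{-\gamma_+}\rho^{\Delta/2-\gamma_+}.\tag{16}$$

**Large $\rho$.** Let $n^{1/5}\le\rho\le\infty$, and put $\rho_1=\min(\rho,n)$ and $\rho_2=\min(\rho,\sqrt n)$. We claim that the event in (9) has negligible conditional probability given $q$, unless

$$Y\le t^7/\rho_2\qquad\text{and}\qquad|\bar q_v-p_v^0|\le t^7/\sqrt{\rho_1},\quad v=1,2.\tag{17}$$

For $\rho=\infty$ this is immediate, because $W=Y$ and $u=\bar q_1\otimes\bar q_2$. For finite $\rho$, write $W$ as a ratio of Gamma variables with shapes $Z$ and $\rho$. Chernoff bounds give

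$$\Pr(W\le\eta t^6\mid q)\le e^{-c\rho}+2^{-Z}e^{2\rho\eta t^6}.$$

If the first condition in (17) fails, then $Z\ge t^7\max(1,\rho\eta)$ and this bound is negligible.

If that condition holds, then $A\ge\rho/2$. A Beta variable whose parameters sum to $A$ is sub-Gaussian with variance proxy $1/\{4(A+1)\}$ (Marchal and Arbel, 2017). Each $u_{jk}$ is therefore within $t/\sqrt\rho$ of $\bar q_{1j}\bar q_{2k}$, except with probability $2e^{-t^2}$. This proves the claim.

By (4), the prior probability of (17) is at most $\mu t^C\rho_2^{-\gamma_+}\rho_1^{-(m_1+m_2-2)/2}$. On (17), for finite $\rho$, (5) and (7) bound the density of $u$ near $p^0$ by $C\rho^{(s-1)/2}$. Using the trivial bound $1$ when $\rho\ge n$, we obtain

$$\Pr(|u-p^0|\le3\eta t^6\mid q)\le t^C(\eta\sqrt{\rho_1})^{s-1}.$$

Since $\rho_1\le\rho_2^2$, substitution in (9) gives

$$I_n(\rho)\le t^C\eta^D\rho_1^{\Delta/2}\rho_2^{-\gamma_+}\le t^C\eta^D\rho_2^{\Delta-\gamma_+}.\tag{18}$$

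**Part 1.** If $\gamma_+>\Delta$, then Lemma 1, (14), (16) and (18) give

$$\Pi(\rho>R_n\mid\boldsymbol X)=O_P\big(R_n^{\Delta/2-\gamma_+}+t^Cn^{-(\gamma_+-\Delta)/5}\big)\to0.$$

Taking $\rho=\infty$ in (18) gives the stated rate for the atom.

**Part 2.** We need a lower bound on the marginal likelihood ratio $\mathcal M_n(\infty)$ under $\rho=\infty$. For compact parameter spaces, the bound for each view is Theorem 1 of Ascolani (2026). We give a short argument under (A2).

In the stick-breaking representation of $Q_v$, impose the following conditions:

- the first $m_v$ atoms lie within $l\eta$ of the true atoms;
- the first $m_v-1$ stick proportions lie within $l\eta$ of those of $p_v^0$;
- the next proportion exceeds $1-l\eta$.

They have probability at least $c(l\eta)^{m_vd_v+m_v-1+\gamma_v}$.

The normalized remainder $Q_v'=\sum_i\varpi_i'\delta_{\xi_i'}$ is an independent $\mathrm{DP}(\gamma_v,H_v)$. With $f_{0v}$ the true density in view $v$, Minkowski's inequality gives

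$$\|f_{Q_v'}/\sqrt{f_{0v}}\|_2\le C\sum_i\varpi_i'e^{|\xi_i'|^2}.$$

The sum is finite almost surely, since the weights decay exponentially and $|\xi'_i|^2=o(i)$ by (A2). With probability at least $1/2$ it is below a fixed constant. On the intersection of these events for both views, $\chi(Q_1\times Q_2)\le Cl\eta$. Lemma 1(2), with $l$ small, yields

$$\eta^Dn^{(\Delta-\gamma_+)/2}/\mathcal M_n(\infty)=O_P(1).\tag{19}$$

Now let $\gamma_+\le\Delta$. By (15) and (16), $I_n(\rho)=o(\eta^Dn^{(\Delta-\gamma_+)/2})$ uniformly in $\rho\le n^{1/5}$. By (18) and the moment condition, the remaining finite values of $\rho$ contribute at most

$$t^C\eta^Dn^{(\Delta-\gamma_+)/2}\,\pi(n^{1/5}<\rho<\infty)=o(\eta^Dn^{(\Delta-\gamma_+)/2})$$

to $\int I_n\,d\pi$. Lemma 1 and (19) give $\Pi(\rho<\infty\mid\boldsymbol X)\to0$. ∎

### A.6 Proof of Theorem 2

By Proposition 1, the posterior of $\rho$ is within $o_P(1)$ in total variation of its law under $\nu_t$. Apply Lemma 4(1). ∎

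### A.7 Proof of Theorem 3

By Proposition 1, it suffices to study $\widetilde S$. Any token makes the number of occupied cells exceed $s$, so $\widetilde S=S$ exactly when there are no tokens. By Lemma 4(2), this has probability

$$\mathbb E_{\nu_t}e^{-tZ}=G(2t)/G(t)\to2^{-\kappa}.$$

Suppose $\kappa_0\le\kappa_1$. The numbers of tokens in row $0$ and column $0$ are conditionally Poisson, with means $t\rho q_{10}$ and $t\rho q_{20}$. Their common cell has mean $t\rho q_{10}q_{20}$, which tends to zero in probability because $t\rho\to\infty$. By Lemma 4(3), the two counts converge to independent variables $N_v$ with

$$\Pr(N_v=k)=2^{-\gamma_v-k}\,(\gamma_v)^{(k)}/k!,$$

where $(x)^{(k)}$ is the rising factorial.

The number of blocks in a $\mathrm{CRP}(\gamma_v)$ partition of $k$ tokens has generating function $(\gamma_vx)^{(k)}/(\gamma_v)^{(k)}$. The limiting number of new clusters in view $v$ therefore has generating function

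$$2^{-\gamma_v}\sum_{k\ge0}\frac{(\gamma_vx)^{(k)}}{2^k\,k!}=2^{\gamma_v(x-1)},$$

which is that of $\mathrm{Poisson}(\gamma_v\log2)$. The two limits are independent. On a countable space, convergence in law implies convergence in total variation. ∎
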